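\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\def\a{\alpha}
\def\l{\lambda}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\R{\mathbb{R}}
\def\hf{\hfill{$\Box$}}

\begin{document}
\parskip 0.2 cm

\begin{center}
{\bf\Large Short Proofs that Abel and Ces\`aro Limits Can Differ in Discrete Optimal Control on a Compact Set}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\bf Abstract.} The main theorem of Shvartsman's paper \cite{S} says that, for a certain planar discrete time control problem with small parameters $a$ and $\ve$, the Ces\`aro limit at the origin is strictly less than the Abel limit. This implies a duality gap in the associated linear program. We give a short proof of that theorem, including the existence of both limits, for all $a\in(0,1)$ and $\ve\in(0,1/2]$. An independent and still shorter argument gives an example on the interval $[-1,1]$, with continuous data and a countable compact control set, whose limits at the initial state $-1$ are exactly $1/2$ and $3/4$.

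\section{Introduction}

We deal with control systems of the form
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\quad y(0)=y_0,\quad y(t)\in Y,\quad u(t)\in U(y(t)),
\end{equation}
where $t\in N=\{0,1,\dots\}$. The set $Y\subset\R^m$ is compact, $U(\cdot)$ is an upper semicontinuous map whose values are compact subsets of a compact metric space $U_0$, and $f$ is continuous. A continuous real-valued running cost $g$ defines the value functions
\begin{equation}\label{val}
\begin{aligned}
V_T(y_0)&:=\min_{u(\cdot)}\frac1T\sum_{t=0}^{T-1}g(y(t),u(t)),&&T=1,2,\dots,\\
h_\a(y_0)&:=\min_{u(\cdot)}\,(1-\a)\sum_{t=0}^{\infty}\a^tg(y(t),u(t)),&&\a\in(0,1).
\end{aligned}
\end{equation}
Their limits as $T\to\infty$ and as $\a\uparrow1$ are the {\em Ces\`aro limit} and the {\em Abel limit}.

For a single bounded sequence of costs, a theorem of Hardy and Littlewood \cite{HL} says that if either limit exists, then both exist and they agree. Lehrer and Sorin \cite{LS} extended this to optimal values that converge uniformly in the initial state. They also gave an example on an unbounded discrete state space in which the pointwise limits differ. Renault \cite[Example 5.1]{R} adapted that example to a compact state space in his study of the uniform value; there the controller makes a single decision, the choice of a speed. A continuous time version is treated in \cite{QR} and \cite[Section 4]{OV}, and Remark 1 of \cite{OV} describes, without proof, a variant with a compact state space and a continuous cost. A recent example of another kind, again on an unbounded state space, is in \cite{AP}.

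Compact examples matter because of the following result of Borkar, Gaitsgory and Shvartsman. Let $G=\{(y,u):\,y\in Y,\ u\in U(y),\ f(y,u)\in Y\}$ and write $\Delta\ph(y,u)=\ph(f(y,u))-\ph(y)$. Let $k^*(y_0)$ be the infimum of $\int g\,d\gamma$ over probability measures $\gamma$ and finite nonnegative measures $\xi$ on $G$ such that
$$
\int\Delta\ph\,d\gamma=0,\qquad \int(\ph(y)-\ph(y_0))\,d\gamma=\int\Delta\ph\,d\xi\qquad\hbox{for all }\ph\in C(Y).
$$
The dual value $d^*(y_0)$ is the supremum of $\min_G\{g(y,u)+\psi(y_0)-\psi(y)+\Delta\eta(y,u)\}$ over $\psi,\eta\in C(Y)$ with $\Delta\psi\ge0$ on $G$. Suppose that every state has an admissible control and that all $V_T(\cdot)$ and $h_\a(\cdot)$ are continuous. Then the Ces\`aro and Abel limits, when they exist, lie in $[d^*(y_0),k^*(y_0)]$ (\cite{BGS}, Proposition 2.3 and Theorem 3.1), so unequal limits force a duality gap. We use this result only to draw that conclusion.

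Shvartsman \cite{S} proposed a planar example under these assumptions, and analyzed it through a chain of four auxiliary problems. We give two short arguments, independent of each other. Theorem 1 shows that an example exists: the cost sequences of \cite{LS} are stored as ternary digits of a scalar state, so nothing has to be discretized, smoothed or compactified. Theorem 2 is the main theorem of \cite{S}, for the system considered there. We describe its cost sequences exactly, and then use the fact that an Abel mean is an average of Ces\`aro means (see \cite{LS} and \cite[Lemma 2]{OV}). No minimizer is computed, and the parameters need not be small. This proof also establishes the existence of the limits, which is not shown in \cite{S}, and it avoids an approximation step of \cite{S} that fails (see the end of Section 2.2). All references to the text of \cite{S} are to its arXiv version.

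\section{Examples}

In both examples, continuity of the value functions comes from the following standard fact, whose proof is recalled in the Appendix.

{\bf Proposition 1.} {\em If $U(\cdot)\equiv U_0$ and $f(Y\times U_0)\subset Y$, then the minima in \eqref{val} are attained, and $V_T(\cdot)$ and $h_\a(\cdot)$ are continuous on $Y$.}

\subsection{Scalar Controlled System}

Let $Y=[-1,1]$ and $U(\cdot)\equiv U_0=\{u_n:\,n\in N\}$, where
$$
u_n=3^{-n}-3^{-2n}=0.\underbrace{0\dots0}_{n}\underbrace{2\dots2}_{n}000\dots\quad\hbox{in base }3.
$$
The set $U_0$ is compact because $u_n\to0=u_0$. Put
$$
f(y,u)=\begin{cases}-uy,&y\le0,\\ 3y,&0\le y\le1/3,\\ 2-3y,&1/3\le y\le2/3,\\ 3y-2,&y\ge2/3,\end{cases}
\qquad
g(y)=\begin{cases}1,&y\le1/3,\\ 2-3y,&1/3\le y\le2/3,\\ 0,&y\ge2/3.\end{cases}
$$
These functions are continuous and $f(Y\times U_0)\subset Y$, so Proposition 1 applies.

{\bf Theorem 1.} {\em For this system,
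$\displaystyle\lim_{T\to\infty}V_T(-1)=\frac12$ and $\displaystyle\lim_{\a\uparrow1}h_\a(-1)=\frac34$.}

{\bf Proof.} Let $y=0.d_1d_2\dots$ in base 3, with all digits in $\{0,2\}$. Then $f(y,u)=0.d_2d_3\dots$ for every $u$, while $g(y)=1$ if $d_1=0$ and $g(y)=0$ if $d_1=2$. From $y(0)=-1$, the control $u(0)=u_n$ leads to $y(1)=u_n$, and later controls have no effect. Hence the cost is $0$ at the times $n<t\le2n$ and $1$ at all other times. Therefore
$$
V_T(-1)=1-\frac1T\max_{n\in N}\,\min\{n,\,T-1-n\},\qquad
h_\a(-1)=1-\a\max_{n\in N}\,\a^n(1-\a^n).
$$
The first maximum equals $\lfloor(T-1)/2\rfloor$. The second equals $1/4-\min_n(\a^n-1/2)^2$, which tends to $1/4$ as $\a\uparrow1$, because $\a^n$ decreases from $1$ to $0$ in steps of at most $1-\a$. \hf

In particular, this example has a duality gap: $d^*(-1)\le1/2<3/4\le k^*(-1)$.

\subsection{Planar Controlled System}

We turn to the system of \cite{S}. Fix $a\in(0,1)$ and $\ve\in(0,1/2]$. The state $(x,y)\in[0,\infty)\times[0,1]$ starts from $(x_0,y_0)$ at time $t=-1$ and obeys
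\begin{equation}\label{planar}
x(t+1)=x(t)+y(t),\qquad y(t+1)=u(t)\in U(x(t),y(t)),
\end{equation}
where
$$
U(x,y)=\begin{cases}\displaystyle\Big[\frac{xy}a,\ 1-\frac{x(1-y)}a\Big],&0\le x\le a,\\[2mm] \{y\},&x>a.\end{cases}
$$
The cost is $g^\ve(x)=1-\rho(x-1)$, where
$$
\rho(z):=\max\big\{0,\ \min\{1,\ z/\ve,\ (1-z)/\ve\}\big\}
$$
is a trapezoid of height 1 with base $[0,1]$. The value functions are
$$
V_T^{a,\ve}(x_0,y_0):=\min_{u(\cdot)}\frac1T\sum_{t=0}^{T-1}g^\ve(x(t)),\qquad
h_\a^{a,\ve}(x_0,y_0):=\min_{u(\cdot)}\,(1-\a)\sum_{t=0}^\infty\a^tg^\ve(x(t)).
$$

We first show that the costs along a trajectory depend only on a speed $v$ and a delay $\tau$.

{\bf Proposition 2.} {\em For every admissible process starting from $(0,0)$ there are real numbers $v\in[0,1]$ and $\tau\ge0$ such that
\begin{equation}\label{form}
\rho(x(t)-1)=\rho(v(t-\tau))\quad\hbox{for all }t\in N.
\end{equation}
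Every pair $(v,\tau)$ with $v\in[0,1]$ and $\tau=1$ is realized by such a process.}

{\bf Proof.} If $x(\cdot)$ never exceeds 1, take $v=\tau=0$. Otherwise, since $x(\cdot)$ is nondecreasing and $x(0)=0$, there is a last time $n\ge0$ with $x(n)\le a$. From time $n+1$ on, the speed keeps the value $v:=y(n+1)$. As $(1-x(n))(1-y(n))\ge0$, we have
$$
x(n+1)-1=x(n)+y(n)-1\le x(n)y(n)\le\frac{x(n)y(n)}a\le v.
$$
Thus $v>0$, for otherwise $x(\cdot)$ would never exceed 1, and
$$
\tau:=n+1-\frac{x(n+1)-1}v\ge n.
$$
For $t>n$ we have $x(t)-1=v(t-\tau)$, and for $t\le n$ both sides of \eqref{form} vanish.

For the last claim, take $u(-1)=1$ and $u(t)=v$ for $t\ge0$. This control is admissible because $x(-1)=x(0)=0$ and $x(1)=1>a$. It gives $x(t)-1=v(t-1)$ for $t\ge1$, and at $t=0$ both sides of \eqref{form} vanish. \hf

For $c\ge0$ define
$$
C(c):=\int_0^1\rho(cs)\,ds,\qquad A(c):=\int_0^\infty e^{-s}\rho(cs)\,ds.
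$$

{\bf Proposition 3.} {\em We have
$$
\lim_{T\to\infty}V_T^{a,\ve}(0,0)=1-\sup_{c\ge0}C(c),\qquad
\lim_{\a\uparrow1}h_\a^{a,\ve}(0,0)=1-\sup_{c\ge0}A(c).
$$}

{\bf Proof.} We treat the two cases together. In the first, let $\kappa$ be the indicator function of $[0,1)$, $\l=1/T$ and $F=C$. In the second, let $\kappa(s)=e^{-s}$, $\l=-\ln\a$ and $F=A$. In either case the criterion gives the time $n\in N$ the weight $\int_n^{n+1}\l\kappa(\l t)\,dt$. So, for a process satisfying \eqref{form}, one minus the criterion equals
$$
\int_0^\infty\l\kappa(\l t)\,\rho\big(v(\lfloor t\rfloor-\tau)\big)\,dt.
$$
The function $t\mapsto\rho(v(t-\tau))$ has total variation at most 2, and $0\le\kappa\le1$. Hence replacing $\lfloor t\rfloor$ by $t$ changes the integral by at most $2\l$. After this replacement, the substitution $s=\l(t-\tau)$ turns it into
\begin{equation}\label{int}
\int_0^\infty\kappa(s+\l\tau)\,\rho(vs/\l)\,ds,
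\end{equation}
because $\tau\ge0$ and $\rho$ vanishes on $(-\infty,0]$.

Since $\kappa$ is nonincreasing, \eqref{int} is at most $F(v/\l)\le\sup F$ for every process. Conversely, fix $c\ge0$. For small $\l$ the pair $(v,\tau)=(c\l,1)$ is realized, and for this pair \eqref{int} tends to $F(c)$ as $\l\to0$, by dominated convergence. Thus one minus the optimal value tends to $\sup F$. \hf

We can now prove Theorem 1 of \cite{S}, without its smallness assumption.

{\bf Theorem 2.} {\em For all $a\in(0,1)$ and $\ve\in(0,1/2]$, the following limits exist and satisfy
$$
\lim_{T\to\infty}V_T^{a,\ve}(0,0)<\lim_{\a\uparrow1}h_\a^{a,\ve}(0,0).
$$}

{\bf Proof.} By Proposition 3, it remains to show that $\sup A<\sup C$. For $c>0$, both $A(c)$ and $C(c)$ lie in $(0,1/c]$. As $A$ is continuous and $A(0)=0$, it attains its maximum at some $c_*>0$. Since $\int_0^s\rho(c_*\sigma)\,d\sigma=sC(c_*s)$, integration by parts gives
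$$
A(c_*)=\int_0^\infty se^{-s}\,C(c_*s)\,ds.
$$
Here $se^{-s}$ is a positive probability density on $(0,\infty)$, and $C(c_*s)\le1/(c_*s)<\sup C$ for all large $s$. Hence $A(c_*)<\sup C$. \hf

To place this example in the setting \eqref{sys}--\eqref{val}, replace the first equation of \eqref{planar} by $x(t+1)=\min\{x(t)+y(t),2\}$, shift time by one step, and use the running cost $g^\ve(x+y)$. The compact set $Y=[0,2]\times[0,1]$ is then invariant. The value functions on $Y$ are unchanged, because $g^\ve=1$ on $[2,\infty)$. Moreover,
$$
U(x,y)=\{\theta y+(1-\theta)w:\ w\in[0,1]\},\qquad\theta=\min\{x/a,1\}.
$$
With $w$ as the control, Proposition 1 shows that the minima are attained and the value functions are continuous. So \cite{BGS} applies, and $d^*(0,0)<k^*(0,0)$.

Finally, the argument in \cite{S} places the two limits near $1/2$ and $3/4$, which is not the case for \eqref{planar}. We have $C(1)=1-\ve$ and $A(\sqrt\ve)\ge e^{-\sqrt\ve}-e^{-(1-\ve)/\sqrt\ve}$, so by Proposition 3 both limits tend to $0$ as $\ve\downarrow0$. The discrepancy comes from Proposition 7 of \cite{S}, by which every $x(\cdot)$ starting from the origin would stay within $a$ of a trajectory that is either identically zero or unbounded. The control $u(-1)=1$, $u(t)=0$ for $t\ge0$ gives $x(t)=1$ for all $t\ge1$, and so contradicts it. The statement of the main theorem of \cite{S} is nevertheless true, by Theorem 2, and the values $1/2$ and $3/4$ are attained exactly in Theorem 1.

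\section{Appendix}

{\bf Proof of Proposition 1.} Every sequence in $U_0^N$ is an admissible control, and $Y\times U_0^N$ is compact and metrizable in the product topology. By induction on $t$, the state $y(t)$ is a continuous function of $(y_0,u(\cdot))$. Let $J(y_0,u(\cdot))$ be either criterion in \eqref{val}. It is a finite sum or a uniformly convergent series of continuous functions, so it is continuous, and hence uniformly continuous. The minimum is therefore attained, and
$$
\Big|\min_{u(\cdot)}J(y_0,u(\cdot))-\min_{u(\cdot)}J(y_0',u(\cdot))\Big|\le\max_{u(\cdot)}\big|J(y_0,u(\cdot))-J(y_0',u(\cdot))\big|\to0
$$
as $y_0'\to y_0$. \hf

\begin{thebibliography}{9}

\bibitem{AP} J. M. Abdou and N. Pnevmatikos, Correction to: Asymptotic Value in Frequency-Dependent Games with Separable Payoffs: A Differential Approach, arXiv:2612.44963.

\bibitem{BGS} V. Borkar, V. Gaitsgory and I. Shvartsman, LP Formulations of Discrete Time Long-Run Average Optimal Control Problems: The Non-Ergodic Case, {\em SIAM J. Control Optim.}, 57:3 (2019), pp. 1783--1817.

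\bibitem{HL} G. H. Hardy and J. E. Littlewood, Tauberian Theorems Concerning Power Series and Dirichlet's Series Whose Coefficients Are Positive, {\em Proc. London Math. Soc.}, 13 (1914), pp. 174--191.

\bibitem{LS} E. Lehrer and S. Sorin, A Uniform Tauberian Theorem in Dynamic Programming, {\em Math. Oper. Res.}, 17:2 (1992), pp. 303--307.

\bibitem{OV} M. Oliu-Barton and G. Vigeral, A Uniform Tauberian Theorem in Optimal Control, {\em Annals of the International Society of Dynamic Games}, 12 (2013), pp. 199--215; arXiv:1004.4174.

\bibitem{QR} M. Quincampoix and J. Renault, On the Existence of a Limit Value in Some Nonexpansive Optimal Control Problems, {\em SIAM J. Control Optim.}, 49 (2011), pp. 2118--2132.

\bibitem{R} J. Renault, Uniform Value in Dynamic Programming, {\em J. Eur. Math. Soc.}, 13 (2011), pp. 309--330; arXiv:0803.2758.

\bibitem{S} I. Shvartsman, Lack of Equality between Abel and Ces\`aro Limits in Discrete Optimal Control and the Implied Duality Gap, {\em Pure Appl. Funct. Anal.}, 6:6 (2021), pp. 1495--1507; arXiv:2010.14676.

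\end{thebibliography}
\end{document}
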